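\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwAssumes}{Assumes}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{\LARGE\bf $k$-Capture Among Smooth Obstacles in Any Dimension,\\
or Why $2k+O(1)$ Hyenas Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $k$-capture game of Bopardikar and Suri, an evader and a team of pursuers alternately take steps of a fixed maximum length. The pursuers may not share a location, and they win only when $k$ of them land on the evader together. How many pursuers does this take among obstacles? We study environments without reflex corners, namely compact connected sets of positive reach. These include bounded regions of $\R^m$ with smooth walls and obstacles, and compact Riemannian manifolds with boundary. We prove that $2k+m-2+h$ pursuers suffice in dimension $m$. Here $h$ does not depend on $k$, is at most the number of pursuers needed for ordinary capture, and is bounded in each environment independently of the step length. If the environment is not contractible and the steps are short, then $2k$ pursuers are necessary. On a closed manifold with short steps, the exact number is $2k+m-1$. We also show that the additive constant is unbounded over environments in $\R^3$, and that on polyhedral surfaces, which have corners, the coefficient of $k$ can be arbitrarily large.
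\end{abstract}

\section{Introduction}

We study the number of pursuers needed to overpower an equally fast evader in an environment with obstacles. The game is \emph{$k$-capture}, introduced by Bopardikar and Suri~\cite{BS}. The evader (a lion) is caught when at least $k$ pursuers (hyenas) reach it in the same round, and it destroys any smaller group that reaches it. Until the capture, no two pursuers may stand at the same point. This last rule prevents $k$ pursuers from traveling as one, so a strategy for ordinary capture does not directly give a strategy for $k$-capture, even with $k$ times as many pursuers.

\medskip

Ordinary capture, the case $k=1$, goes back to Rado's Lion-and-Man problem~\cite{Li}, and a discrete time version was analyzed by Sgall~\cite{Sg}. In $\R^m$, the pursuers win exactly when the evader starts in the interior of their convex hull~\cite{Ps,KR}. Three pursuers suffice in planar graphs~\cite{AF}, in polygons with holes~\cite{BKIS}, and in planar domains with piecewise analytic boundary~\cite{BC}. On a polyhedral surface of genus $g$, $4g+4$ suffice~\cite{KS}.

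\medskip

Mohar~\cite{Mo} studied a version with varying step lengths on general geodesic spaces, and found surfaces that require arbitrarily many pursuers. Georgakopoulos~\cite{Ge} found a metric on the $3$-sphere for which no finite number is enough. In the same model, Ir\v{s}i\v{c}, Mohar and Wesolek showed that capture on the flat $m$-torus takes $m+1$ pursuers~\cite{IMW1}, and that two pursuers can come arbitrarily close to the evader on any compact hyperbolic manifold~\cite{IMW2}.

\medskip

Much less is known for $k\ge2$. Blagodatskikh~\cite{Bl} characterized simultaneous multiple capture in $\R^m$ in continuous time. Bopardikar and Suri~\cite{BS} characterized it in discrete time by means of the pursuers' $k$-Hull, and showed that $k$ pursuers suffice in a compact convex set. They left environments with obstacles as an open direction. Their strategies rely on translations and on convex combinations of moves, and an obstacle removes both.

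\medskip

We address this question in every dimension, for environments of \emph{positive reach}. Informally, such an environment may have smooth obstacles of any shape and number, but no reflex corners. Let $c_k=c_k(\Omega,\tau)$ be the number of pursuers needed for $k$-capture in an $m$-dimensional environment $\Omega$ with step length $\tau$. The paper has three contributions.

First, simultaneity has an additive cost. For every environment of positive reach, every $\tau>0$ and every $k\ge1$,
\[
c_1+k-1\;\le\;c_k\;\le\;c_1+2k+m-2 .
\]
We also prove that $c_k\le 2k+C(\Omega)$, with a constant that depends on neither $k$ nor $\tau$.

Second, the coefficient $2$ is exact. If $\Omega$ is not contractible, for instance if it surrounds an obstacle, and $\tau$ is small enough, then
\[
2k\;\le\;c_k\;\le\;2k+C(\Omega).
\]
On a closed Riemannian manifold with $\tau$ small enough, our bounds meet: $c_k=2k+m-1$, whatever the topology and the curvature.

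Third, the form of these results cannot be improved in general. For every $b$ there is an environment in $\R^3$ with $c_k\ge 2k+b-1$ for all $k$, and a polyhedral surface with $c_k\ge bk$ for all $k$, both with unit steps. Thus the constant must depend on the environment, and some restriction on corners is necessary.

\medskip

Our strategy uses a team of $2k+m-2$ \emph{escorts} who stay very near the evader. They cannot stop it, but they $k$-capture it as soon as it slows down or turns. A few \emph{hunters} then intercept the evader, which now has to run almost straight. Each successful hunter takes a place in front of the evader and releases an escort from behind it to hunt in turn. The same small number of hunters therefore produces $k$ interceptions, and the last one is a $k$-capture.

Two ingredients come from earlier work. The escort formations are built from Gale's configurations of points on a sphere~\cite{Ga}. To bring the escorts near the evader, we use the idea from~\cite{IMW2} that an interceptor can force turns on which a follower gains ground.

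\medskip

Section~\ref{sec:problem} formulates the game and proves the general lower bounds. Section~\ref{sec:suff} gives the strategy and the upper bound. Section~\ref{sec:examples} constructs the two families of examples, and Section~\ref{sec:closing} lists the questions that remain.

\section{Problem Formulation and Necessary Conditions for $k$-Capture}
\label{sec:problem}

The game is played in a compact space $\Omega$ with shortest path distance $d$. A step length $\tau>0$ is fixed, and the evader $\e$ and the pursuers $\p_1,\dots,\p_n$ start at distinct points. In each round the evader moves a distance of at most $\tau$. The pursuers see this move, and then each of them moves a distance of at most $\tau$.

If at least $k$ pursuers are now at the evader's location, the evader is \emph{$k$-captured}. Otherwise, any pursuers at that location are removed, and the remaining pursuers are required to occupy distinct points. As in~\cite{BS}, a pursuer on whom the evader steps may move away on its turn. We write $c_k(\Omega,\tau)$ for the least $n$ such that $n$ pursuers can force $k$-capture from every initial position.

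\subsection{Environments of Positive Reach}

\begin{definition}[Environment]
An \emph{environment} is a compact connected set $\Omega\subset\R^N$, with more than one point, that has \emph{positive reach}. This means that for some $\rho>0$, every point $y$ at distance less than $\rho$ from $\Omega$ has a unique nearest point $\pi(y)$ in $\Omega$.
\end{definition}

Compact convex sets have positive reach, and so do compact sets that are locally images of convex sets under smooth diffeomorphisms of $\R^N$~\cite[Section~4]{Fe}. The class thus contains all smoothly bounded compact regions, and all convex rooms with smooth obstacles in their interior. By Nash's embedding theorem, it contains every compact connected smooth Riemannian manifold, with or without boundary.

A \emph{geodesic} is a unit speed curve that is locally a shortest path; it may bend along an obstacle. We use the following known facts.

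\begin{itemize}
\item[(F1)] If a curve stays within distance $r\le\rho/2$ of $\Omega$, then applying $\pi$ multiplies its length by at most $1+2r/\rho$~\cite[Theorem~4.8(8)]{Fe}. In particular, $d$ induces the usual topology on $\Omega$, shortest paths exist, and $d(\e,\pi(\e+x))\le2\norm{x}$ whenever $\e\in\Omega$ and $\norm{x}\le\rho/2$.
\item[(F2)] There is a constant $K>0$ such that every unit speed shortest path has a $K$-Lipschitz derivative~\cite{Ly2}.
\item[(F3)] There is a $\tau_0>0$ such that points at distance at most $2\tau_0$ are joined by a unique shortest path, which depends continuously on them, and every geodesic of length at most $2\tau_0$ is a shortest path. This holds because $(\Omega,d)$ is compact and has curvature bounded above~\cite{Ly1}; see~\cite[Proposition~II.1.4]{BH}.
\end{itemize}

We call $\Omega$ \emph{$m$-dimensional} if, at each point $\e$, the initial directions of shortest paths lie in an $m$-dimensional linear subspace $T_\e\subset\R^N$. Environments in $\R^m$, and manifolds of dimension $m$, have this property.

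When $\Omega$ is a closed manifold, we decrease $\tau_0$ so that, for every $y$, the function $d(y,\cdot)^2$ is smooth with positive definite Hessian on the closed ball of radius $3\tau_0$ about $y$.

\subsection{The Necessary Number of Pursuers}

The evader will take refuge on a closed geodesic. The next lemma is the classical theorem of Lyusternik and Fet~\cite{LF}. We recall its proof by Birkhoff's shortening process, to confirm that it applies to our environments.

\begin{lemma}\label{lem:closed}
An environment that is not contractible contains a closed geodesic.
\end{lemma}

\begin{proof}
Suppose that there is no closed geodesic. Consider the compact space of closed polygons with $J$ vertices whose sides are shortest paths of lengths $\ell_i\le\tau_0$. Let $\Phi$ replace the vertices by the midpoints of the sides. By (F3), $\Phi$ is continuous, and the new sides have lengths at most $(\ell_i+\ell_{i+1})/2$. Hence $\Phi$ does not increase $E=\sum\ell_i^2$. Equality requires equal sides and a polygon that is locally shortest at every vertex, so it holds only for constant polygons. By compactness and Dini's theorem, $E\circ\Phi^j\to0$ uniformly.

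Now take a continuous map from $S^q\subset\R^{q-1}\times\R^2$ to $\Omega$, where $q\ge1$. View the sphere as a family of circles indexed by the unit ball of $\R^{q-1}$, degenerating to points over its boundary. For large $J$, the map is homotopic to one that is such a polygon on each circle. Sliding the vertices along the sides realizes $\Phi$ by a homotopy that fixes constant polygons. After enough iterations, all polygons have length less than $\tau_0$ and can be contracted to their first vertices. The resulting map factors through the ball, so it is null-homotopic.

Thus all homotopy groups of $\Omega$ vanish. Since $\Omega$ is a retract of an open subset of $\R^N$, it is contractible.
\end{proof}

\begin{theorem}\label{thm:necessary}
Let $\Omega$ be an environment and let $k\ge1$.
\begin{itemize}
\item[(a)] For every $\tau$, we have $c_k\ge c_1+k-1$.
\item[(b)] If $\tau\le\tau_0$ and $\Omega$ contains a closed geodesic, in particular if $\Omega$ is not contractible, then $c_k\ge2k$.
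\item[(c)] If $\tau\le\tau_0$ and $\Omega$ is a closed $m$-manifold, then $c_k\ge2k+m-1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) A team of $c_k-k+1$ pursuers can imagine $k-1$ further members and play a $k$-capture strategy. At least one real member reaches the evader.

(b) The evader stays on a closed geodesic $\gamma$. When it is at $\gamma(t)$, a point within distance $\tau$ of both $\gamma(t-\tau)$ and $\gamma(t+\tau)$ must equal $\gamma(t)$, by (F3). No pursuer is there, so each pursuer can reach at most one of these two points. With at most $2k-1$ pursuers, one of the two can be reached by at most $k-1$, and the evader moves to it.

(c) Suppose there are at most $2k+m-2$ pursuers. Let $w_i$ be the initial direction of a shortest path from $\e$ to $\p_i$. Choose a unit vector $u\in T_\e$ orthogonal to $m-1$ of the $w_i$, or to all of them if there are fewer. At most $2k-1$ others remain. After changing the sign of $u$ if necessary, at most $k-1$ indices have $u\cdot w_i>0$. The evader moves to $\e'=\exp_\e(\tau u)$.

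Suppose that $u\cdot w_i\le0$ and $d(\p_i,\e')\le\tau$. The chosen path from $\e$ to $\p_i$ then stays within $3\tau$ of $\e'$. Along it, $d(\e',\cdot)^2$ is strictly convex, with initial value $\tau^2$ and initial derivative $-2\tau\,u\cdot w_i\ge0$. Hence $d(\p_i,\e')>\tau$, a contradiction. So at most $k-1$ pursuers can reach $\e'$, and the evader can repeat this forever.
\end{proof}

\section{Proof of Sufficiency}\label{sec:suff}

Throughout this section, $\Omega$ is an $m$-dimensional environment and $\tau>0$ is arbitrary.

We associate a shortest path with each move of the evader, and call the concatenation of these paths its \emph{track}. The evader's \emph{heading} is the final direction of its last move. Before the first move, or after a move of length zero, the heading is an arbitrary unit vector. The \emph{turn} of a move with initial direction $w$, made from heading $u$, is $\norm{w-u}$. A pursuer is \emph{in range} if, just after the evader's move, its distance to the evader is strictly less than $\tau$.

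\subsection{Geometric Preliminaries and Escort Formations}

Our first lemma takes care of the rule against co-location.

\begin{lemma}[Room to move]\label{lem:room}
If $g>0$ and $d(\p,\q)<\tau+g$, then a pursuer at $\p$ has infinitely many moves to points at distance less than $g$ from $\q$.
\end{lemma}

\begin{proof}
The set $\{y: d(\p,y)<\tau,\ d(y,\q)<g\}$ is open in $\Omega$ and contains a point of a shortest path from $\p$ to $\q$. It is infinite because $\Omega$ has no isolated points.
\end{proof}

Every move of our strategy before the capture is supplied by this lemma. The pursuers choose their destinations one after another, each avoiding the evader and the destinations already chosen. Consequently they never collide, and none is ever removed.

The next lemma says that, to first order, only the component of a small displacement along a shortest path matters. This remains true when the displaced point falls inside an obstacle and has to be projected back.

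\begin{lemma}[First variation]\label{lem:variation}
Put $L=K+\frac12+\frac4\rho$ and $r_*=\min\{1,\rho/2,\tau^2/4\}$. Suppose a shortest path from $\e$ to $f$ has length $\ell\ge\tau/2$ and initial direction $w$. Then, for all $x\in\R^N$ with $\norm{x}\le r_*$,
\[
d(\pi(\e+x),f)\;\le\;\ell-x\cdot w+L\norm{x}^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the path. We may assume $\lambda=\norm{x}>0$, and we put $s=\sqrt\lambda\le\ell$. The curve
\[
y(t)=\gamma(t)+(1-t/s)\,x,\qquad 0\le t\le s,
\]
joins $\e+x$ to $\gamma(s)$ and stays within $\lambda$ of $\Omega$. By $\sqrt{1+a}\le1+a/2$ and (F2), its speed is at most
\[
1-\frac{\gamma'(t)\cdot x}{s}+\frac{\lambda^2}{2s^2}
\;\le\;1-\frac{w\cdot x}{s}+K\lambda+\frac\lambda2 .
\]
So its length is at most $s-w\cdot x+(K+\frac12)\lambda^{3/2}$. Its length is also at most $s+\lambda\le2s$, so by (F1) projection to $\Omega$ adds at most $4\lambda^{3/2}/\rho$. Following the projected curve and then the rest of $\gamma$ gives the bound.
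\end{proof}

We now construct the formations. Let $o=(0,\dots,0,1)\in\R^m$ represent the evader's heading, and put
\[
\nu=2k+m-2 .
\]
Note that $\nu\ge k$. A formation of level $a$ needs only $a$ escorts in front of the evader, keeps $a$ escorts in range whatever the evader does, and puts $k$ in range if the evader turns.

\begin{lemma}[Formations]\label{lem:formation}
Let $0<\theta\le1/2$. There is a $\mu\in(0,1)$ such that, for each $a\in\{0,\dots,k-1\}$, there are unit vectors $z_1,\dots,z_\nu\in\R^m$ with the following properties:
\begin{itemize}
\item[(i)] $z_i\cdot o\le-\mu$ for all $i>a$;
\item[(ii)] every unit vector $w$ has $z_i\cdot w\ge\mu$ for at least $a$ indices;
\item[(iii)] every unit vector $w$ with $\norm{w-o}\ge\theta$ has $z_i\cdot w\ge\mu$ for at least $k$ indices.
\end{itemize}
\end{lemma}

\begin{proof}
We start from Gale's configuration~\cite{Ga} in its moment curve form~\cite[Section~3.5]{Ma}. For a real polynomial $P$ of degree less than $m$, put
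\[
v_i(P)=(-1)^iP(i),\qquad 1\le i\le\nu+1 .
\]
If $P\ne0$, at least $k$ of these numbers are positive. Otherwise, delete the at most $k-1$ indices with positive values. Each deletion shortens the longest subsequence of alternating parity by at most two, so $m+1$ indices of alternating parity remain. The $m$-th divided difference of $P$ at these indices is zero, and its terms all have the same weak sign. So $P$ vanishes at $m+1$ points, a contradiction.

Let $Q(x)=\pm\prod_{j=1}^{m-1}(x-j-\frac12)$, with the sign chosen so that $v_m(Q)<0$, and put $\beta_i=v_i(Q)$. Then $\beta_i>0$ for the $k$ indices $m+1,m+3,\dots,\nu+1$, and $\beta_i<0$ for all others. In particular, exactly $k-1$ of $\beta_1,\dots,\beta_\nu$ are positive.

Fix a linear isomorphism $w'\mapsto P_{w'}$ from $\R^{m-1}$ onto the polynomials of degree less than $m$ that vanish at $\nu+1$. For $\delta>0$, define vectors $z_i$ by
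\[
z_i\cdot w=v_i(P_{w'})+\delta\beta_iw_m=v_i(P_{w'}+\delta w_mQ),
\qquad w=(w',w_m).
\]
The polynomial on the right is nonzero when $w\ne0$, and $z_{\nu+1}\cdot w$ has the sign of $w_m$. Therefore, for $w\neq0$, at least $k-1$ of $z_1\cdot w,\dots,z_\nu\cdot w$ are positive, and at least $k$ are positive if $w_m\le0$.

Discard $z_{\nu+1}$. Among the $k-1$ remaining vectors with positive last coordinate, negate that coordinate in $k-1-a$ of them. If $w_m\le0$, no inner product decreases, so at least $k$ are still positive. If $w_m>0$, at least $a$ are still positive.

Finally, let $w$ be a unit vector with $w_m>0$ and $\norm{w-o}\ge\theta$, which is possible only if $m\ge2$. Then $\norm{w'}\ge\theta/\sqrt2$. By the case $w_m=0$ and compactness, there is a $\mu_0>0$, independent of $\delta$, such that at least $k$ indices $i\le\nu$ have $v_i(P_{w'})\ge\mu_0\norm{w'}$. If $\delta\max_i|\beta_i|<\mu_0\theta/2$, these indices have $z_i\cdot w>0$.

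Normalize the vectors, and list first the $a$ with positive last coordinate. The $j$-th largest of the numbers $z_i\cdot w$ is a continuous function of $w$, so compactness gives a common margin $\mu$.
\end{proof}

\subsection{Intercepting an Evader That Does Not Turn}

An evader that never turns may still have choices, because geodesics branch where they leave an obstacle. We measure this freedom by an auxiliary game between a \emph{runner} and $n$ \emph{hunters}, who are allowed to share locations.

A \emph{state} $(\e,u,\p_1,\dots,\p_n)$ consists of the runner's position and heading and the hunters' positions. The states form a compact space. For $0\le\theta\le1/2$, a \emph{$\theta$-move} is a shortest path from $\e$ such that
\begin{itemize}
\item its length lies in $[(1-\theta)\tau,\tau]$,
\item its turn is at most $\theta$, and
\item its endpoint is at distance at least $(1-\theta)\tau$ from every hunter.
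\end{itemize}
The \emph{successors} of the move are the states that can arise once the hunters have replied.

\begin{definition}[Interception Number]
The runner \emph{escapes} $n$ hunters if there is a nonempty set $W$ of states, each of which admits a $0$-move all of whose successors lie in $W$. The \emph{interception number} $h=h(\Omega,\tau)$ is the least $n\ge0$ for which the runner does not escape $n$ hunters.
\end{definition}

Thus an escaping runner moves forever at full speed along a continuously differentiable track, and no hunter is ever in range.

\begin{proposition}\label{prop:h}
The interception number satisfies the following bounds.
\begin{itemize}
\item[(a)] $h\le H(\Omega)$, for a finite number $H(\Omega)$ independent of $\tau$.
\item[(b)] $h\le c_1(\Omega,\tau)$.
\item[(c)] $h\le1$ if $\Omega$ is a closed manifold.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\varepsilon=\min\{1/(16K),\rho/2\}$. Choose a finite set such that every point of $\Omega$ is within distance $\varepsilon$ of it, and let $H(\Omega)$ be its size. The hunters first occupy this set. If $\tau>\varepsilon$, the runner then has no $0$-move.

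Otherwise, let $\gamma(t)$, $t\ge0$, be the runner's subsequent track. Its derivative is $K$-Lipschitz. Fix a multiple $t_*$ of $\tau$ in $[3\varepsilon,4\varepsilon]$, and consider the prediction
\[
y(t)=\gamma(t)+(t_*-t)\gamma'(t),\qquad 0\le t\le t_* .
\]
This curve has speed at most $Kt_*\le1/4$ and ends at $\gamma(t_*)$, so it stays within $\varepsilon\le\rho/2$ of $\Omega$. By (F1), the point $\pi(y(t))$ moves at speed at most $1/2$.

The hunters know this point at each multiple of $\tau$. One of them starts within $\varepsilon$ of it and chases it, gaining $\tau/2$ per round until it catches up. Since $t_*-\tau\ge2\varepsilon$, this hunter is at $\pi(y(t_*-\tau))$ when the runner moves to $\gamma(t_*)$. These two points are at distance at most $\tau/2$, so that move is not a $0$-move.

(b) Suppose the runner escapes $n$ hunters, with a set $W$ as in the definition. We show that an ordinary evader escapes $n$ pursuers, by staying just ahead of an imaginary runner. Passing to a successor if necessary, we start from a state of $W$ in which the hunters are at distinct points, and we put the pursuers there.

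In state $(\e,u,\p_1,\dots,\p_n)\in W$, the evader stands at $\q=\pi(\e+\lambda u)$ for some $\lambda\in(0,r_*]$ with $L\sqrt\lambda<1$. Let $\e'$ and $u'$ be the endpoint and final direction of the runner's chosen $0$-move. Lemma~\ref{lem:variation} gives $d(\q,\e')<\tau$, whereas $d(\p_i,\e')\ge\tau$ for all $i$. Hence no pursuer is at $\q$. For sufficiently small $\lambda'>0$, the evader can move to $\pi(\e'+\lambda'u')$. Every reply of the pursuers gives a state of $W$, so this continues forever.

(c) On a closed manifold, the runner's track is the geodesic $\gamma$ determined by its initial position and heading. Choose $j$ with $j\tau\ge\diam\Omega$. One hunter reaches $\gamma((j+1)\tau)$ within $j$ rounds and waits there.
\end{proof}

The hunters also succeed, in bounded time, against an evader that is only approximately a runner.

\begin{lemma}[Stability]\label{lem:stable}
There are $\theta\in(0,1/2]$ and an integer $T$ such that, from every state, $h$ hunters can prevent $T$ consecutive $\theta$-moves.
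\end{lemma}

\begin{proof}
Let $W(\theta,0)$ be the set of all states with $h$ hunters. Let $W(\theta,j+1)$ consist of the states admitting a $\theta$-move all of whose successors lie in $W(\theta,j)$. From a state outside $W(\theta,j+1)$, the hunters can answer any $\theta$-move so as to obtain a state outside $W(\theta,j)$. It therefore suffices to find an empty set $W(\theta,T)$ with $\theta>0$.

Suppose there is none. Let $W$ be the set of limits of convergent sequences $S_j\in W(\theta_j,T_j)$ with $\theta_j\to0$ and $T_j\to\infty$. By compactness, $W$ is nonempty.

Let $S=\lim S_j\in W$, and take a $\theta_j$-move from $S_j$ whose successors all lie in $W(\theta_j,T_j-1)$. By (F2) and the Arzel\`a--Ascoli theorem, a subsequence of these paths, parametrized on $[0,1]$, converges together with its derivatives. The limit is a $0$-move from $S$.

Consider any reply $\p_i\to\p_i'$ to this move. In $S_j$, let hunter $i$ go as far as it can towards $\p_i'$ along a shortest path. Its destination tends to $\p_i'$ as $j\to\infty$. So the given successor is a limit of states in $W(\theta_j,T_j-1)$, and it lies in $W$. The runner thus escapes $h$ hunters, a contradiction.
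\end{proof}

Fix such $\theta$ and $T$. We call a move of the evader \emph{short} if its length is less than $(1-\theta)\tau$, and \emph{long} otherwise.

\subsection{A Strategy for $k$-Capture}

We use $\nu+h$ pursuers. At any time, $\nu$ of them are escorts and $h$ are hunters, although individuals change roles.

\begin{definition}[Hunt]
In a \emph{hunt}, imaginary hunters start at the real hunters' positions and play the strategy of Lemma~\ref{lem:stable}. Using Lemma~\ref{lem:room}, each real hunter stays at distance less than $\theta\tau$ from its imaginary counterpart. The hunt ends at the first move of the evader that is short, or has turn greater than $\theta$, or leaves a real hunter in range.
\end{definition}

By Lemma~\ref{lem:stable}, every hunt ends within $T$ rounds. This includes the case $h=0$, in which only the first two endings can occur. A pursuer who has no instruction in some round makes any move that avoids co-location.

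We next choose the scales. Take $\mu$ from Lemma~\ref{lem:formation}, and set $r_j=(8/\mu)^jr_0$. Choose $r_0>0$ so small that, for $0\le j\le kT+1$,
\begin{equation}\label{eq:scales}
r_j\le r_*,\qquad 3r_j\le\theta\tau,\qquad (L+1)\sqrt{r_j}\le\mu/2 .
\end{equation}
Then choose $0<s\le\min\{r_0,\tau/4\}$ so small that
\begin{equation}\label{eq:s}
\Bigl(1+\frac{2s}{\rho}\Bigr)\Bigl(2-\frac{\theta^2}{4}+Ks\Bigr)\le2-\frac{\theta^2}{8},
\end{equation}
and put $\sigma=s\theta^2/8$.

The \emph{marker} is the point of the evader's track at arc length $s$ behind the evader. While the track is shorter than $s$, the marker is its starting point. A round is \emph{wasteful} if the evader's move is short, or if this move and the preceding one are both long and the turn exceeds $\theta$.

\begin{definition}[Follow Move]
Each escort keeps a number $g$, initially $\diam\Omega+2s$, and is \emph{close} if $g\le2s$. In a \emph{Follow move}, an escort that is not close first replaces $g$ by $g-\sigma$ if the round is wasteful. Every escort then moves to a point at distance less than its number $g$ from the marker.
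\end{definition}

\begin{definition}[Formation Move]
Suppose that the evader has made a long move to $\e'$ with final direction $u'$, and that $a\le k-1$ escorts, numbered $1,\dots,a$, are in range. The \emph{Formation move of level $a$ and size $r$} is the following.
\begin{itemize}
\item Choose a linear isometry $A:\R^m\to T_{\e'}$ with $Ao=u'$, and take the vectors $z_i$ of level $a$ from Lemma~\ref{lem:formation}.
\item Define slot $i$ to be $\pi(\e'+\lambda_iAz_i)$. For $i>a$, take $\lambda_i=r$. For $i\le a$, take $\lambda_i\in(0,r]$ with $d(\p_i,\e')+2\lambda_i<\tau$.
\item Escort $i$ moves to a point at distance less than $\lambda_i^2$ from slot $i$.
\end{itemize}
\end{definition}

Here $u'\in T_{\e'}$, because $-u'$ is the initial direction of the reversed path. Algorithm~\ref{algo} combines the moves.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwAssumes{$\nu$ escorts and $h$ hunters. Whenever $k$ pursuers are in range, they capture the evader.}
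\textbf{Phase I.} Until all escorts are close, the hunters carry out successive hunts and the escorts make Follow moves.\;
Whenever a hunt of Phase I ends with a hunter in range, that hunter first exchanges roles with an escort that is not close, and sets $g=s$.\;
\textbf{Phase II.} Set $a=0$ and number the rounds $j=1,2,\dots$. From round $2$ on, the hunters carry out successive hunts.\;
In round $j$, select $a$ escorts that are in range.\;
If a hunter is in range, exchange its role with that of an unselected escort, select it as well, and increase $a$ by one.\;
The escorts make the Formation move of level $a$ and size $r_j$, with the selected escorts numbered first.\;
\caption{\bf Escort and Hunt}
\label{algo}
\end{algorithm}

\subsection{Proof of $k$-Capture Sufficiency}

The proof has two parts. Phase~I brings the escorts near the evader, and in Phase~II each formation makes the next one possible.

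\begin{lemma}[Gathering]\label{lem:gather}
The moves of Phase~I are legal. Unless capture occurs first, the phase ends within $T(\nu+1+2\lceil\diam\Omega/\sigma\rceil)$ rounds, with every escort within $3r_0$ of the evader.
\end{lemma}

\begin{proof}
The marker advances along the track by at most the length of the evader's move. So it moves at most $\tau$ in every round, and at most $\tau-\theta\tau\le\tau-\sigma$ if the move is short.

Consider a wasteful round of the other kind, with heading $u$ and initial direction $w$. Both moves involved have length at least $\tau/2\ge2s$. Let $x$ and $y$ be the points of the track at arc length $s$ before and after the corner. The marker starts the round at $x$ and passes $y$. By (F2),
\[
\norm{x-y}\le s\norm{u+w}+Ks^2\le s\,(2-\theta^2/4+Ks).
\]
The segment from $x$ to $y$ stays within $s$ of $\Omega$, so (F1) and~\eqref{eq:s} give $d(x,y)\le2s-\sigma$. Thus, in every wasteful round, the old and new markers are at distance at most $\tau-\sigma$.

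Lemma~\ref{lem:room} now shows that the Follow moves are legal. This includes the move of a newly recruited escort, whose distance to the marker is less than $\tau+s$.

Each recruitment adds a close escort, so there are at most $\nu$ of them. Every other hunt, except possibly one ending in the first round, ends in a wasteful round or immediately after one. Each wasteful round accounts for at most two such hunts. An escort that is not close has been an escort from the start, so none remains after $\lceil\diam\Omega/\sigma\rceil$ wasteful rounds. This proves the time bound. Finally, a close escort is within $2s+s\le3r_0$ of the evader.
\end{proof}

\begin{lemma}[Escorting]\label{lem:escort}
Let $0\le j\le kT$. Suppose that all escorts are within $3r_j$ of the evader's position $\e$, and that the evader moves to $\e'$.
\begin{itemize}
\item[(a)] If the move is short, all escorts are in range.
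\item[(b)] Suppose the move is long and follows a Formation move of level $a$ and size $r_j$. Then at least $a$ escorts are in range, and at least $k$ if the turn exceeds $\theta$.
\item[(c)] Suppose the move is long, and select any $a'\le k-1$ pursuers in range. They and any $\nu-a'$ other escorts can make the Formation move of level $a'$ and size $r_{j+1}$. Afterwards, all of them are within $3r_{j+1}$ of $\e'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each escort is at distance less than $3r_j+(1-\theta)\tau\le\tau$ from $\e'$.

(b) Let $A$ be the isometry used in the preceding Formation move, and write the initial direction of the evader's move as $Aw$. The turn is then $\norm{w-o}$. If $z_i\cdot w\ge\mu$, Lemma~\ref{lem:variation} and~\eqref{eq:scales} give
\[
d(\p_i,\e')\;<\;\lambda_i^2+\tau-\mu\lambda_i+L\lambda_i^{3/2}\;\le\;\tau-\mu\lambda_i/2 .
\]
The claim follows from parts (ii) and (iii) of Lemma~\ref{lem:formation}.

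(c) A selected pursuer is at distance less than $\tau$ from its slot, by (F1) and the choice of $\lambda_i$. For $i>a'$, apply Lemma~\ref{lem:variation} to the reversed path from $\e'$ to $\e$, whose initial direction is $-u'$. Part (i) of Lemma~\ref{lem:formation} gives $Az_i\cdot(-u')\ge\mu$. The distance from slot $i$ to $\e$ is therefore at most
\[
\tau-\mu r_{j+1}+Lr_{j+1}^{3/2}\;\le\;\tau-\mu r_{j+1}/2\;=\;\tau-4r_j .
\]
The escort assigned to this slot is within $3r_j$ of $\e$, so it too is at distance less than $\tau$ from its slot. Lemma~\ref{lem:room} supplies all the moves. Afterwards, by (F1), escort $i$ is within $\lambda_i^2+2\lambda_i\le3r_{j+1}$ of $\e'$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\Omega$ be an $m$-dimensional environment of positive reach. For every $\tau>0$ and every $k\ge1$,
\[
c_k(\Omega,\tau)\;\le\;2k+m-2+h(\Omega,\tau).
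\]
No pursuer is lost, and the number of rounds is bounded in terms of $\Omega$, $\tau$ and $k$.
\end{theorem}

\begin{proof}
The pursuers follow Algorithm~\ref{algo}. By Lemma~\ref{lem:gather}, we may assume that Phase~II begins, with all escorts within $3r_0$ of the evader. Suppose the evader survives the first $kT+1$ rounds of this phase.

We apply Lemma~\ref{lem:escort} to these rounds in order. Since $\nu\ge k$, part (a) shows that the evader's move is long. In the first round $a=0$, so no escort has to be selected. In each later round, part (b) provides $a$ escorts in range and shows that the turn is at most $\theta$. If a hunter is also in range, then $a+1\le k-1$, since otherwise the evader would be captured. In either case, part (c) shows that the prescribed Formation move is legal and restores the hypothesis of the lemma.

It follows that no hunt in rounds $2,\dots,kT+1$ ends with a short move or a large turn. Each therefore ends with a hunter in range, and raises $a$ by one. At least $k$ hunts end in these rounds, which contradicts $a\le k-1$.
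\end{proof}

Combining Theorems~\ref{thm:necessary} and~\ref{thm:main} with Proposition~\ref{prop:h} gives the bounds announced in the introduction, with $C(\Omega)=m-2+H(\Omega)$.

\begin{corollary}\label{cor}
Let $\Omega$ be an $m$-dimensional environment of positive reach, and let $k\ge1$.
\begin{itemize}
\item[(a)] For every $\tau>0$,
\[
c_1+k-1\;\le\;c_k\;\le\;2k+m-2+\min\{c_1,H(\Omega)\}.
\]
\item[(b)] If $\Omega$ is not contractible and $\tau\le\tau_0$, then $2k\le c_k\le2k+C(\Omega)$.
\item[(c)] If $\Omega$ is a closed Riemannian $m$-manifold and $\tau\le\tau_0$, then $c_k=2k+m-1$.
\end{itemize}
\end{corollary}

In particular, Theorem~\ref{thm:main} holds with equality on every closed manifold when the steps are short.

\section{Environments That Need More Pursuers}\label{sec:examples}

Corollary~\ref{cor}(c) might suggest that, for large $k$, the excess $c_k-2k$ is bounded in terms of the dimension alone. We show that obstacles in $\R^3$ make this false. We then show that corners can change the coefficient of $k$. In this section $\tau=1$.

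\subsection{A Maze in Three Dimensions}

The construction adapts the girth argument of Aigner and Fromme~\cite{AF}. Fix $b\ge2$ and a finite connected $2b$-regular graph $G$ of girth greater than $10$, with edges of length one. Draw it in a horizontal plane with smooth edges that cross only on straight stretches. By inserting meanders and rescaling, we give every drawn edge length one. At each vertex, divide the edges into two \emph{sides} of $b$ consecutive edges.

Replace each edge by a narrow corridor and each vertex by a tiny \emph{switch}. A switch is a hairpin corridor wrapped around the semicircular end of a wall. Each of its two legs splits into the $b$ corridors of one side. We identify the vertex with the tip of the wall, and take all boundary curves to be smooth.

At each crossing, lift one corridor onto a low bridge whose height depends only on the position along that corridor. We choose the profile so that its convex and concave portions are separated by straight portions. The result is a surface $\Sigma\subset\R^3$, with shortest path distance $d_\Sigma$. With sufficiently small widths, switches and bridges, and after adjusting the length of each meander, it has the following properties.

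\begin{itemize}
\item[(S1)] Adjacent vertices are at distance exactly one in $\Sigma$.
\item[(S2)] A shortest path that crosses a switch from one side to the other passes through its vertex, since it is taut around the wall.
\item[(S3)] There is a continuous map $\psi:\Sigma\to G$, collapsing switches to vertices and corridors to edges, that changes distances of at most two by less than $1/10$.
\end{itemize}

Now thicken $\Sigma$. Attach to each point a normal segment of a fixed tiny length that contains the point and varies smoothly with it. Where a bridge is curved, the segment lies entirely on the side away from the center of curvature; it changes sides along the straight portions. The resulting solid $\Omega_b\subset\R^3$ has smooth faces that meet in convex edges, so it has positive reach.

Write $\bar\p\in\Sigma$ for the base point of $\p\in\Omega_b$. In normal coordinates on a bridge, the metric is $(1-\kappa\zeta)^2dx^2+dy^2+d\zeta^2$, where $\kappa$ is the curvature of the profile and $\kappa\zeta\le0$ by construction. Elsewhere the metric is a product. Hence
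\begin{equation}\label{eq:shadow}
d_\Sigma(\bar\p,\bar\q)\le d(\p,\q),
\end{equation}
with strict inequality if exactly one of $\p,\q$ lies in $\Sigma$.

\begin{theorem}\label{thm:maze}
For every $k\ge1$, we have $c_k(\Omega_b,1)\ge2k+b-1$.
\end{theorem}

\begin{proof}
For a vertex $f$ and an integer $j\ge0$, put
\[
B_j(f)=\{\p\in\Omega_b:d_\Sigma(\bar\p,f)<j\}\;\cup\;\{\p\in\Sigma:d_\Sigma(\p,f)=j\}.
\]
By~\eqref{eq:shadow}, a pursuer that can move into $B_j(f)$ lies in $B_{j+1}(f)$. In particular, a pursuer that can reach $f$ lies in $B_1(f)$.

For adjacent vertices $v$ and $w$, let $F(v,w)$ be the $b$ neighbors of $w$ on the side not containing $v$, and put
\[
D(v,w)=\bigcup_{f\in F(v,w)}B_2(f)\;\supset\;B_1(w).
\]
We claim that, for distinct neighbors $w,w'$ of $v$,
\begin{equation}\label{eq:overlap}
D(v,w)\cap D(v,w')\subset B_1(w)\cap B_1(w').
\end{equation}
Let $\p\in B_2(f)\cap B_2(f')$, with $f\in F(v,w)$ and $f'\in F(v,w')$. In $G$, the vertices $f$ and $f'$ are at distance four and have midpoint $v$. By (S3) and the girth condition, $\psi(\bar\p)$ is within $1/10$ of $v$. A shortest path from $\bar\p$ to $f$ must then cross the switch at $w$ from one side to the other. By (S1) and (S2), $d_\Sigma(\bar\p,f)=d_\Sigma(\bar\p,w)+1$, so $\p\in B_1(w)$. The same argument applies to $w'$, which proves~\eqref{eq:overlap}.

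If $w$ and $w'$ lie on opposite sides of $v$, then every shortest path between them in $\Sigma$ has length two and midpoint $v$. In this case the right side of~\eqref{eq:overlap} is $\{v\}$.

Now suppose there are at most $2k+b-2$ pursuers. Call the move from $v$ to $w$ \emph{safe} if $D(v,w)$ contains at most $k-1$ of them. A safe move cannot be answered by a $k$-capture. If the pursuers start far away, the evader's first move is safe. We show that every safe move can be followed by another.

Let the evader move safely from $v$ to $w$, let the pursuers reply, and write $F(v,w)=\{f_1,\dots,f_b\}$. Let $E$ be the set of pursuers now in $\bigcup_iB_1(f_i)$. They all came from $D(v,w)$, so $|E|\le k-1$.

Suppose that none of the moves from $w$ to $f_i$ is safe. Then each set $D(w,f_i)$ contains at least $k$ pursuers, and so contains one outside $E$. By~\eqref{eq:overlap}, a pursuer outside $E$ lies in at most one of these sets. Their union thus contains at least $k+b-1$ pursuers. None of these lies in $D(w,v)$, because $v$ is on the opposite side of $w$ and no surviving pursuer is at $w$. So $D(w,v)$ contains at most $k-1$ pursuers, and the move back to $v$ is safe.
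\end{proof}

\subsection{Polyhedral Surfaces}

At a smooth point, no three directions make pairwise angles of $\pi$. At a cone point there can be arbitrarily many such directions, and the evader can use them.

\begin{proposition}
For every $b\ge3$ there is a closed polyhedral surface $X$ with $c_k(X,1)\ge bk$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Take the regular tiling of the hyperbolic plane with $2b$ quadrilaterals at each vertex, and replace each tile by a Euclidean unit square. All cone angles equal $b\pi$, so the resulting complex is CAT(0)~\cite[Chapter~II.5]{BH}. In particular, its locally shortest paths are unique shortest paths. The symmetry group of the tiling is a finitely generated linear group, hence residually finite and virtually torsion-free. The quotient by a suitable subgroup of finite index is therefore a closed surface $X$ in which every loop of length at most four is contractible.

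The evader stays on vertices. At its current vertex $\e$, take every second edge. These $b$ edges make pairwise angles of at least $\pi$. Any two of them form the unique shortest path between their far endpoints: this holds in the universal cover, and a competing path in $X$ would close a loop of length at most four. A pursuer that is not at $\e$ can therefore reach at most one of the $b$ endpoints. With fewer than $bk$ pursuers, some endpoint can be reached by at most $k-1$, and the evader moves there.
\end{proof}

\section{Closing Remarks}\label{sec:closing}

We showed that, in an environment of positive reach, $k$-capture needs at most $2k+m-2$ more pursuers than ordinary capture. For short steps, this determines $c_k$ up to an additive constant whenever the environment is not contractible, and exactly on closed manifolds. The global geometry enters the upper bound only through the interception number, which is paid for once rather than $k$ times.

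\medskip

Several questions remain open. We do not know the growth rate of $c_k/k$ in a general contractible environment without a closed geodesic; it is $1$ for convex sets~\cite{BS}, and our theorem bounds it by $2$. When there is a closed geodesic, we do not know whether $c_k-2k$ is eventually constant. Our time bound relies on compactness and on very small formations, and a bound polynomial in $k$ would be of interest. Finally, it would be useful to know which kinds of reflex corners preserve the coefficient $2$, beginning with convex polyhedral obstacles in $\R^3$.

\end{document}
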